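# Lower Bounds and Convergence Rates for BMRM with Unregularized Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

The bundle method for regularized risk minimization (BMRM) reaches accuracy $\epsilon$ in $O(1/\epsilon)$ iterations in any dimension, and this rate is tight. The analysis needs every parameter to be regularized, yet support vector machines usually carry bias terms which are not. We determine what $k$ unregularized biases cost. With one bias, the worst case number of iterations is $\Theta\big(\epsilon^{-1}\log(1/\epsilon)/\log\log(1/\epsilon)\big)$. With any fixed $k\ge2$, it is $\epsilon^{-1}(\log(1/\epsilon))^{\Theta(\log\log(1/\epsilon))}$. The overhead is thus smaller than every power of $1/\epsilon$, but already for two biases it exceeds every power of $\log(1/\epsilon)$. Our upper bound also shows that ordinary BMRM is almost insensitive to the scale of any fixed number of features.

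## 1 Introduction

A linear classifier has a weight vector $w\in\mathbb R^d$, which is penalized, and usually a few biases $b\in\mathbb R^k$, which are not. A binary SVM has one offset, a multiclass SVM has one per class, and ordinal regression has one per threshold. Scaling the range of the biases to $\mathcal B=[-1,1]^k$, training amounts to
$$\min_{w\in\mathbb R^d,\;b\in\mathcal B}\;J(w,b):=\frac\lambda2\|w\|^2+R(w,b).\tag{1}$$
The empirical risk $R:\mathbb R^d\times\mathbb R^k\to\mathbb R$ is convex, and we assume
$$|R(w,b)-R(w',b')|\le G\|w-w'\|+H\|b-b'\|.\tag{2}$$
We think of $k$ as fixed and of $d$ as arbitrarily large.

BMRM [2, 3] starts from a point $x_0=(w_0,b_0)$. At each iterate $x_t$ it obtains a subgradient of $R$, and hence a *cut*: an affine function $\ell_t\le R$ with $\ell_t(x_t)=R(x_t)$. For $t\ge1$ the iterate $x_t=(w_t,b_t)$ minimizes the model
$$J_t(w,b):=\frac\lambda2\|w\|^2+\max_{0\le i<t}\ell_i(w,b)\tag{3}$$
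over $\mathbb R^d\times\mathcal B$. The vector $w_t$ is unique. If $b_t$ is not, we take the one of least norm. The algorithm stops once
$$\epsilon_t:=\min_{0\le s\le t}J(x_s)-J_t(x_t)\le\epsilon .$$

For $k=0$, Smola, Vishwanathan and Le [2] proved that $O(1/\epsilon)$ iterations suffice, and Saha, Zhang and Vishwanathan [1, 4] gave matching lower bounds. The second half of [1] shows that an unregularized bias does not slow down an accelerated dual solver for SVMs. It is natural to ask the same about the algorithm in the first half: does an unregularized bias slow down BMRM?

The existing analysis does not answer this, because (3) is not strongly convex in $b$. In those coordinates BMRM behaves like Kelley's cutting plane method [5]. One can regularize the bias weakly by appending a large constant feature, but the bound of [2] then grows with the square of that constant.

Let $T_k(\epsilon)$ be the largest number of iterations that BMRM can take when $\lambda=G=H=1$. The maximum is over all dimensions $d$, risks, starting points and choices of subgradients.

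**Theorem 1.** *Let $L=\log(1/\epsilon)$. As $\epsilon\to0$,*
$$T_1(\epsilon)=\Theta\Big(\frac1\epsilon\cdot\frac{L}{\log L}\Big),\qquad T_k(\epsilon)=\frac1\epsilon\,\exp\big(\Theta(\log^2L)\big)\quad\text{for every fixed }k\ge2 .$$

Both halves of the second estimate come from one effect. BMRM can satisfy a cut by moving $b$, or by moving $w$ at a quadratic price. An active cut therefore confines $b$ only to a thin slab around a hyperplane, and a smaller copy of a hard instance can fit inside that slab. The accuracy needed to resolve the copy is a fixed power of the previous one, so about $\log L$ levels can be nested. Each level multiplies the number of iterations by a power of $L$. Section 3 carries out this nesting, and Section 4 shows that it cannot go deeper.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Let $J^*$ be the optimal value of (1). The primal gap $\delta_t:=\min_{s\le t}J(x_s)-J^*$ satisfies $\delta_t\le\epsilon_t$.

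In Section 4.2 we allow a continuous convex function $\psi(b)$ to be added to both (1) and (3). Elsewhere $\psi=0$. For $t\ge1$ put
$$z_t=\max_{i<t}\ell_i(x_t),\qquad m_t=J_t(x_t),\qquad v_t=J(x_t)-m_t=\ell_t(x_t)-z_t .$$
Our upper bounds depend on the two quantities
$$\kappa=\frac{G^2}{\lambda\epsilon},\qquad \Lambda=16+4\kappa+\frac{4\sqrt k\,H}{\epsilon}.$$
Rescaling $w$ and $J$ preserves both, and allows us to take $\lambda=G=1$ and $\epsilon=1/\kappa$.

**Lemma 2.** *Let $\lambda=G=1$ and $t\ge1$. Then $\|w_t\|\le1$, and there is a probability vector $(\alpha_i)_{0\le i<t}$ such that for every $s\ge1$*
$$\sum_{i<t}\alpha_i\big(\ell_i(x_s)-z_s\big)\ \ge\ m_t-m_s+\tfrac12\|w_s-w_t\|^2 .\tag{4}$$
*In particular,*
$$m_s-m_t\ge\tfrac12\|w_s-w_t\|^2\qquad\text{for }s\ge t.\tag{5}$$

*Proof.* By the minimax theorem there is an $\alpha$ for which $x_t$ minimizes $\frac12\|w\|^2+\psi(b)+\sum_i\alpha_i\ell_i(w,b)$, with value $m_t$. This function is a quadratic in $w$ plus a function of $b$. Hence $w_t=-\sum_i\alpha_i\nabla_w\ell_i$, and the value at $x_s$ is at least $m_t+\frac12\|w_s-w_t\|^2$. That value equals $m_s+\sum_i\alpha_i(\ell_i(x_s)-z_s)$, which gives (4). For $s\ge t$ the left side of (4) is nonpositive. ∎

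We call $\alpha$ the *multipliers at time $t$*. The proof uses only that the $\ell_i$ are affine with $\|\nabla_w\ell_i\|\le1$ and that each $x_t$ minimizes $J_t$.

## 3 Lower Bounds

We first describe a configuration in the space of biases which forces many iterations while $w$ hardly moves. We then make BMRM traverse it about $1/\epsilon$ times. Throughout this section
$$N\ge2,\qquad \gamma=\frac1{8(N+1)},\qquad V_i=2-8\gamma i ,$$
so that $2>V_1>\dots>V_{N+1}=1$.

**Definition 3.** A *ladder* with $N$ rungs, $D$ levels and steepness $S\ge\max(20D,16/\gamma)$ consists of

- points $p_0,\dots,p_N\in\mathcal B$ and a unit vector $f\in\mathbb R^k$;
- affine functions $c_1,\dots,c_N$ on $\mathbb R^k$ with $\|\nabla c_i\|\le S$, each with a level $\operatorname{lev}(i)\in[D]$;
- for each $0\le t\le N$, a set $I_t\subseteq[t]$ whose elements have distinct levels.

With $\nu_t:=f+\sum_{i\in I_t}c_i(p_t)\nabla c_i$ and $K:=\operatorname{conv}\{p_0,\dots,p_N\}$, we require the following.

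**(L1)** $c_i(p_{i-1})\ge V_i$, and $c_i(p_t)\le V_i+\gamma$ for all $t$.

**(L2)** $0<c_i(p_t)\le\gamma$ for $i\in I_t$, and $c_i(p_t)\le0$ for $i\in[t]\setminus I_t$.

**(L3)** One of two conditions holds:

- (a) $k=1$, $p_0=-1$, $f=1$, and for $t\ge1$ we have $I_t=\{t\}$ and $\nu_t=0$.
- (b) $k=2$, $K$ has nonempty interior, and for all $t$ and all $b\in K$ we have $\|\nu_t\|\le2$ and $\langle\nu_t,b-p_t\rangle\ge\|b-p_t\|/S$.

**Theorem 4.** *Suppose that a ladder exists and that $8\epsilon\le S^{-4}$. Then there are a piecewise linear risk with $\lambda=G=H=1$, a subgradient oracle and a starting point such that*
$$\delta_t>\epsilon\qquad\text{for all }t\le\frac{N+1}{320\,D\,\epsilon}.$$
*This holds whichever minimizer of (3) is selected.*

*Proof.* We build an instance with $\lambda=8\epsilon$ and $G=2$, and rescale it at the end.

**The risk.** Let $P=\lfloor1/(20D\lambda)\rfloor\ge1/(40D\lambda)$. The weights are $w_{q,l}$ for $q\in[P]$ and $l\in[D]$. Put $\rho_0=0$ and $\rho_q=1-\frac1{3D}\sum_lw_{q,l}$, and define the affine *pieces*
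$$g_{q,i}=c_i(b)-w_{q,\operatorname{lev}(i)}-2\rho_{q-1}\quad(i\in[N]),\qquad g_{q,N+1}=\rho_q-\tfrac12\rho_{q-1}.$$
Their gradients in $w$ have norm at most $2$. Let $U=0$ in case (a). In case (b), let $U(b)$ be $S^4$ times the $\ell_1$ distance from $b$ to $K$. Set
$$R(w,b)=\lambda\langle f,b\rangle+\max\Big\{U(b),\ \max_{q,i}g_{q,i}(w,b)\Big\}.\tag{6}$$
The oracle uses a subgradient of any one term attaining the maximum. When naming cuts we omit the common summand $\lambda\langle f,b\rangle$, whose absolute value on $\mathcal B$ is below $0.01$.

Start with all weights equal to $9$ and with $b_0$ in the interior of $K$. All pieces are negative there, so the first cut is the zero function.

For $q\in[P]$ and $0\le t\le N$, say that BMRM is in *stage* $(q,t)$ if its cuts are the zero function, possibly some minorants of $U$, and exactly those pieces which precede $g_{q,t+1}$ lexicographically. We claim that in this stage the maximum in (6) at the next iterate is at least $7/8$, and that the new cut is either $g_{q,t+1}$ or a minorant of $U$.

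**A reference point.** Define $\bar w$ as follows. Put $\bar w_{q',l}=3$ for $q'<q$ and $\bar w_{q,\operatorname{lev}(i)}=c_i(p_t)$ for $i\in I_t$, and let all other entries be $0$. At $\bar x=(\bar w,p_t)$ we have $\rho_{q'}=0$ for $q'<q$, and $1-\gamma\le\rho_{q'}\le1$ for $q'\ge q$. By (L1) and (L2), the following hold at $\bar x$.

- Every collected cut is at most $0$. Equality holds for $g_{q',N+1}$ with $q'<q$ and for $g_{q,i}$ with $i\in I_t$.
- $g_{q,t+1}\ge V_{t+1}-\gamma$, while $g_{q,i}\le V_{t+1}-7\gamma$ for $i>t+1$.
- Every piece with $q'>q$ is at most $\frac12+\gamma\le1-7\gamma$.

Thus $g_{q,t+1}$ exceeds every other piece at $\bar x$ by at least $6\gamma$, and no piece exceeds $2$.

**Locating the iterate.** Give weight $\lambda c_i(p_t)$ to $g_{q,i}$ for $i\in I_t$. For $q'<q$ give weight $\beta_{q'}$ to $g_{q',N+1}$, where
$$\beta_{q-1}=9D\lambda+2\lambda\sum_{i\in I_t}c_i(p_t),\qquad \beta_{q'}=9D\lambda+\tfrac12\beta_{q'+1}\quad(q'<q-1).$$
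Each $\beta_{q'}$ is at most $18D\lambda$, so the weights sum to less than $1$. Give the remainder to the zero cut. The resulting convex combination is
$$\lambda\sum_{i\in I_t}c_i(p_t)\big(c_i(b)-w_{q,\operatorname{lev}(i)}\big)+9D\lambda\sum_{q'<q}\rho_{q'} .$$
It vanishes at $\bar x$, and its gradient in $w$ is $-\lambda\bar w$. If $\bar m$ is the value of the model at $\bar x$, the model is therefore bounded below by
$$\bar m+\tfrac\lambda2\|w-\bar w\|^2+\lambda\langle\nu_t,b-p_t\rangle .$$
Hence every minimizer $(w,b)$ of the model satisfies
$$\tfrac12\|w-\bar w\|^2+\langle\nu_t,b-p_t\rangle\le0.\tag{7}$$

Consider case (a). If $t=0$, then (7) forces $(w,b)=\bar x$. If $t\ge1$, it forces $w=\bar w$, and the model must equal its lower bound at $(w,b)$. All cuts of positive weight then agree there. This gives $g_{q,t}(\bar w,b)=0$, so $b=p_t$. The claim follows.

Consider case (b). Let $\xi$ be the $\ell_1$ distance from $b$ to $K$, attained at $b'\in K$. By (7) and (L3),
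$$\tfrac12\|w-\bar w\|^2+\|b'-p_t\|/S\le2\xi .$$
Each piece therefore differs from its value at $\bar x$ by at most
$$4\sqrt\xi+3S^2\xi\ \le\ \gamma+4\xi/\gamma+3S^2\xi\ \le\ \gamma+4S^2\xi .$$
If $4S^2\xi\le\gamma$, then $g_{q,t+1}$ is still the unique largest piece, and its value is at least $1-3\gamma\ge7/8$. Otherwise every piece is less than $16S^2\xi/\gamma<S^4\xi=U(b)$, and $U(b)>1$. The claim follows in both situations.

**Counting.** By the claim, BMRM advances by at most one stage per iteration. So $J(x_s)\ge7/8-0.01$ for $1\le s\le P(N+1)$. The same bound holds for $s=0$, because $\frac\lambda2\cdot81DP\ge1$. Setting all weights to $3$ and $b=p_0$ shows that $J^*\le9/40+0.01$. Hence $\delta_s>1/2$ for $s\le P(N+1)$.

Finally, replace $J(w,b)$ by $\frac\lambda4J(2w/\lambda,b)$. The regularizer becomes $\frac12\|w\|^2$, and (2) holds with $G=1$ and $H=\lambda S^4\le1$. The gap $1/2$ becomes $\lambda/8=\epsilon$. ∎

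### 3.1 One Bias

**Lemma 5.** *For $k=1$ there is a ladder with $N$ rungs, one level and $S=2\gamma^{-2N}$.*

*Proof.* Let $\Delta_i=\gamma^{2(N+1-i)}$, $p_0=-1$ and $p_i=p_{i-1}+\Delta_i$. Put $a_i=V_i/\Delta_i$ and
$$c_i(b)=1/a_i+a_i(p_i-b).$$
Take $f=1$, $I_0=\emptyset$ and $I_t=\{t\}$ for $t\ge1$. Then $\nu_t=0$ for $t\ge1$.

Each $c_i$ is decreasing, with $c_i(p_{i-1})\ge V_i$ and $c_i(p_0)\le\gamma^2+V_i(1+2\gamma^2)\le V_i+\gamma$. This is (L1). Also $0<c_i(p_i)\le\gamma^2$, and $c_i(p_{i+1})\le\gamma^2-\gamma^{-2}<0$ for $i<N$. This is (L2). ∎

Here $\log S=O(N\log N)$. Theorem 4 therefore applies with $N=\Omega(L/\log L)$, which proves the lower bound on $T_1$.

### 3.2 Two Biases

In the plane we place the points along a convex polygonal path. Its edge lengths shrink doubly exponentially from one level to the next, while its turning angles shrink only exponentially.

**Lemma 6.** *Let $n\ge3$ and $D\ge1$. For $k=2$ there is a ladder with $N=n^D-1$ rungs, $D$ levels and $\log S=O(4^DDn\log n)$.*

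*Proof.* Write $t\in\{0,\dots,N\}$ in base $n$, with digits $t_1,\dots,t_D$ and $t_1$ the most significant. For $t\ge1$, let $\operatorname{lev}(t)$ be the position of the last nonzero digit and $\operatorname{dig}(t)$ its value. Let $\pi(t)$ be obtained from $t$ by setting that digit to zero.

The *block* of $i\ge1$ is the set of integers whose first $\operatorname{lev}(i)$ digits agree with those of $i$. It is an interval beginning at $i$. Let $I_t$ be the set of $i$ whose block contains $t$, that is,
$$I_t=\{t,\pi(t),\pi(\pi(t)),\dots\}\setminus\{0\}.$$

Put $\theta_l=(4n)^{-l}$, $\theta=\theta_D$ and $Q=\theta^{-4}$. We will use $\theta\le1/8$ and $D\le2^D\le N+1\le1/(4\theta)$. In particular $\gamma\ge\theta/2$.

**Slopes.** Define
$$\sigma_t=\sum_lt_l\theta_l,\qquad e_t=\sigma_t-\tfrac12\theta_{\operatorname{lev}(t)},\qquad \tau_t=2\sigma_{\pi(t)}-\sigma_t ,$$
the last two for $t\ge1$. Since $(n-1)\sum_{l'>l}\theta_{l'}<\theta_l/4$, all these numbers lie in $(-\frac14,\frac14)$, and
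$$\sigma_{t-1}+\theta/4\ \le\ e_t\ \le\ \sigma_t-\theta/4.\tag{8}$$
We also have
$$\theta\le e_j-\tau_i\le1\ \text{ for }j>\pi(i),\qquad e_j-\tau_i<0\ \text{ for }1\le j\le\pi(i).\tag{9}$$
To see this, note that $\tau_i=\sigma_{\pi(i)}-\operatorname{dig}(i)\theta_{\operatorname{lev}(i)}$. If $j>\pi(i)$, then $e_j>\sigma_{\pi(i)}$. If $1\le j\le\pi(i)$, then $e_j\le e_{\pi(i)}\le\sigma_{\pi(i)}-2n\theta_{\operatorname{lev}(i)}$, because $\pi(i)$ has a smaller level than $i$.

**Lengths.** Define $\Delta_t=Q^{\operatorname{dig}(t)-n4^{\operatorname{lev}(t)}}$. Then $\Delta_t\le Q^{-6}$, and $\Delta_j\le\Delta_i^3$ whenever $\operatorname{lev}(j)>\operatorname{lev}(i)$. Comparing digits gives:

- (i) $\Delta_j\le\Delta_i/Q$ for $\pi(i)<j<i$;
- (ii) $\Delta_j\le\Delta_i^3$ for $j\ne i$ in the block of $i$;
- (iii) $\Delta_j\ge Q\Delta_i$ if $j\le N$ is the first integer after the block of $i$.

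**The ladder.** Let $f=(0,1)$, $p_0=0$ and $p_t=p_{t-1}+\Delta_t(1,e_t)$. These points lie in $\mathcal B$, and by (8) they are not collinear. Put $\mu_t=2^{-|I_t|}\ge4\theta$ and
$$a_i=\frac{V_i}{(e_i-\tau_i)\Delta_i}\in\Big[\frac1{\Delta_i},\frac2{\theta\Delta_i}\Big],\qquad c_i(b)=\frac{\mu_i}{a_i}+a_i\big\langle(\tau_i,-1),\,b-p_i\big\rangle .$$
We may take $S=Q^{n4^D+1}$. Along the path,
$$c_i(p_{j-1})-c_i(p_j)=a_i\Delta_j(e_j-\tau_i),\tag{10}$$
and $c_i(p_i)=\mu_i/a_i\in(0,\Delta_i]$.

**Verification of (L1).** For $j=i$ the right side of (10) is $V_i$, so $c_i(p_{i-1})\ge V_i$. By (9) and (10), $c_i(p_t)$ is largest at $t=\pi(i)$. By (i), its value there is at most
$$\Delta_i+V_i+\frac{2N}{\theta Q}\le V_i+\theta^2\le V_i+\gamma .$$

**Verification of (L2).** The values $c_i(p_t)$ decrease for $t\ge i$. For $t$ in the block of $i$, (ii) gives
$$0\le\mu_i-a_ic_i(p_t)\le a_i^2N\Delta_i^3\le 4N\Delta_i/\theta^2\le\theta^{21}.\tag{11}$$
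Hence $0<c_i(p_t)\le\Delta_i\le\gamma$. For $t$ beyond the block, (iii) gives $c_i(p_t)\le\Delta_i-\theta Q<0$.

**Verification of (L3).** Since $\mu_{\pi(i)}=2\mu_i$, the definition of $\tau_i$ gives
$$\mu_{\pi(i)}(-\sigma_{\pi(i)},1)+\mu_i(\tau_i,-1)=\mu_i(-\sigma_i,1).$$
By induction, $f+\sum_{i\in I_t}\mu_i(\tau_i,-1)=\mu_t(-\sigma_t,1)$. With (11) this yields
$$\|\nu_t-\mu_t(-\sigma_t,1)\|\le2D\theta^{21}\le\theta^{20},$$
and so $\|\nu_t\|\le2$.

By (8), the edges after $p_t$ have slope at least $\sigma_t+\theta/4$, and the edges before it have slope at most $\sigma_t-\theta/4$. Thus $\langle(-\sigma_t,1),p_s-p_t\rangle\ge\frac\theta8\|p_s-p_t\|$ for every $s$, and
$$\langle\nu_t,p_s-p_t\rangle\ge(\theta^2/2-\theta^{20})\|p_s-p_t\|\ge\|p_s-p_t\|/S .$$
Convexity of the norm extends this inequality from the points $p_s$ to all of $K$. ∎

Choose $n=\lfloor L^{1/3}\rfloor$ and $D=\lfloor\frac13\log_4L\rfloor$. Then $\log S=O(L^{2/3}\log^2L)=o(L)$, so Theorem 4 applies for small $\epsilon$. It gives
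$$T_2(\epsilon)\ge\frac{n^D}{320D\epsilon}=\frac1\epsilon\exp\big(\Omega(\log^2L)\big).$$
Adding biases on which the risk does not depend gives the same bound for every $k>2$.

## 4 Convergence Rates

We normalize $\lambda=G=1$ and suppose that $\epsilon_t>\epsilon$ for all $t\le T$. A *time* is an index in $\{2,\dots,T\}$. By (2) and Lemma 2, for $i,s\ge1$ the value $\ell_i(x_s)$ lies between $R(x_s)-4-4\sqrt kH$ and $R(x_s)$. For $s\ge2$ the same is true of $z_s$. Consequently, at every time $s$,
$$|\ell_i(x_s)-z_s|\le\Lambda\epsilon\quad(i\ge1),\qquad \max(\epsilon,J^*-m_s)\le v_s\le\Lambda\epsilon.\tag{12}$$

### 4.1 One Bias

The following proof adapts Radzik's analysis of the discrete Newton method [7]. The additional ingredient is that (5) controls the drift of $w$.

**Theorem 7.** *For $k=1$ and any choice of minimizers in (3), BMRM stops after $O\big((\kappa+\log\Lambda)\log\Lambda/\log\log\Lambda\big)$ iterations.*

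*Proof.* For $V=\epsilon,2\epsilon,4\epsilon,\dots$ consider the times with $V\le v_s<2V$. By (12) there are $O(\log\Lambda)$ nonempty classes, and in each of them $J^*-2V<m_s\le J^*$. Split a class into $O(1+1/V)$ groups, within each of which $m_s$ varies by at most $\min(V,V^2)/128$. Split each group again according to the sign of the slope $h_s=\partial\ell_s/\partial b$. There are $O(\kappa+\log\Lambda)$ groups in total. By symmetry it suffices to bound the size of a group with $h_s\ge0$.

Let $s<t$ be in such a group. By (5), $\|w_s-w_t\|\le V/8$. The function $\frac12\|w\|^2+\ell_s$ is $2$-Lipschitz in $w$ on the unit ball. It equals $m_s+v_s$ at $x_s$ and is at most $m_t$ at $x_t$. Therefore
$$h_s(b_s-b_t)\ge v_s-(m_t-m_s)-2\|w_s-w_t\|\ge V/2 .$$
In particular $b_s>b_t$ and $h_s\ge V/4$. Similarly, $\ell_t(x_s)\le R(x_s)$ gives $h_t(b_s-b_t)\le J(x_s)-J(x_t)+2\|w_s-w_t\|$. Dividing, we get
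$$\frac{h_t}{h_s}\le\frac2V\Big(J(x_s)-J(x_t)+2\|w_s-w_t\|\Big).\tag{13}$$

Suppose the group is $t_0<\dots<t_{n+1}$ with $n\ge1$, and sum (13) over the first $n$ consecutive pairs. We have $J(x_{t_0})-J(x_{t_n})\le v_{t_0}-v_{t_n}\le V$. By (5) and the Cauchy–Schwarz inequality, the displacements of $w$ sum to at most $\sqrt n\,V/8$. The $n$ ratios thus sum to at most $2+\sqrt n/2\le3\sqrt n$.

Their product is $h_{t_n}/h_{t_0}\ge V/(4H)\ge1/\Lambda$. The inequality of arithmetic and geometric means gives $(3/\sqrt n)^n\ge1/\Lambda$, so $n=O(\log\Lambda/\log\log\Lambda)$. ∎

### 4.2 Several Biases

**Theorem 8.** *For every $k$ there is a constant $C_k$ such that, for every continuous convex $\psi$, BMRM stops after at most*
$$(1+\kappa)\exp\big(C_k(\log\log\Lambda)^2\big)$$
*iterations.*

Put $r=k+2$. Call a matrix *nearly of rank $r$* if it is entrywise within $1/8$ of a matrix of rank at most $r$. We need two facts about such matrices, which are proved in Appendix A.

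**Lemma 9.** *Let $X$ be nearly of rank $r$, and fix a probability distribution on its columns. Suppose that in every row the mean of $|X_{si}|$ is at most $2$. Then the columns with $\max_s|X_{si}|\le6r$ have total probability at least $1/2$.*

**Lemma 10.** *Let $X$ be an $n\times n$ matrix, nearly of rank $r$, with $|X_{si}|\le\Lambda$, $X_{ii}\ge1/2$, and $X_{si}\le0$ for $s>i$. Suppose that $|X_{si}|\le6r$ either for all $s\le i$ or for all $s\ge i$. Then*
$$n\le\Pi:=(112r^2+1)^r\big(1+r\log_2(2\Lambda)\big).$$

*Proof of Theorem 8.* We divide the run into windows in which $w$ hardly moves. Within a window, we identify each time by a chain of $O(\log\log\Lambda)$ cuts, each chosen from at most $\Pi$ candidates.

**Step 1: windows.** For $V=\epsilon,2\epsilon,4\epsilon,\dots$ the times with $V\le\max(\epsilon,J^*-m_s)<2V$ form an interval. Divide it into at most $\lceil256/V\rceil$ intervals, called *windows*, on each of which $m_s$ varies by less than $V^2/128$. By (12) there are $O(\kappa+\log\Lambda)$ windows.

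Put $u_s=\frac32v_s$, so that $u_s\ge V$ in a window with parameter $V$. For times $s$ and $0\le i\le T$ define
$$M_{si}=\frac{\ell_i(x_s)-z_s}{u_s}.$$
From $\ell_i\le R$, (12) and the definition of $z_s$ we obtain
$$M_{ss}>\tfrac12,\qquad M_{si}<1,\qquad |M_{si}|<\Lambda\ \ (i\ge1),\qquad M_{si}\le0\ \ (i<s).\tag{14}$$

**Step 2: removing ties.** Keep the cuts, the windows and the numbers $u_s$ fixed. Add $\eta\|b\|^2$ to $\psi$, and recompute $x_s$, $z_s$, $m_s$ and $M$. The new minimizers are unique and bounded. As $\eta\downarrow0$, any limit point of them minimizes the original model and has least $\|b\|$ among its minimizers. They therefore converge to the original iterates.

For small $\eta$, the finitely many strict inequalities of Step 1 persist. The last inequality in (14) and Lemma 2 hold for every $\eta$. We may thus assume that every model has a unique minimizer.

Fix multipliers at each time $t$. For $t\ge3$ they satisfy $\alpha_{t-1}>0$. Otherwise (4) with $s=t-1$ gives $m_t=m_{t-1}$, so that $x_t$ also minimizes $J_{t-1}$. Then $x_t=x_{t-1}$ and $z_t=z_{t-1}$, contradicting $M_{t-1,t-1}>0\ge M_{t,t-1}$.

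From now on we work in one window $\mathcal W$. For $s,i,t\in\mathcal W$ let
$$M^{(t)}_{si}=\frac{\ell_i(w_t,b_s)-z_s}{u_s}.$$
For fixed $t$, row $s$ of this matrix is a linear function of $(1,b_s,z_s)/u_s$. So $M^{(t)}$ has rank at most $r$. By (5),
$$|M_{si}-M^{(t)}_{si}|\le\|w_s-w_t\|/u_s\le1/8.\tag{15}$$
Every submatrix of $M$ indexed within $\mathcal W$ is therefore nearly of rank $r$.

Let $\alpha$ be the multipliers at time $t\in\mathcal W$, and put $A_t(s)=\sum_{s\le i<t}\alpha_i$. For $s\le t$ in $\mathcal W$, (4) and (5) give
$$\sum_{i<t}\alpha_iM_{si}\ge\|w_s-w_t\|^2/u_s .$$
By (14), the positive terms on the left sum to at most $A_t(s)$. Hence
$$\sum_{i<t}\alpha_i|M_{si}|\le2A_t(s),\qquad |M_{si}-M^{(t)}_{si}|\le\sqrt{A_t(s)/V}.\tag{16}$$

**Step 3: segments.** Divide $\mathcal W$ from left to right into *segments*. A segment beginning at $a$ ends just before the first $t>a$ in $\mathcal W$ with $A_t(a)\ge V$, and that $t$ begins the next segment.

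Consider such a pair $a,t$, with multipliers $\alpha$ at time $t$. For $s\ge t$ in $\mathcal W$, every term on the left of (4) is nonpositive. So
$$\sum_{a\le i<t}\alpha_i|M_{si}|\le\frac{m_s-m_t}{u_s}\le\frac V{128}\le2A_t(a).$$
By Lemma 9 there is an $i\in[a,t)$ with $|M_{si}|\le6r$ for all $s\ge t$ in $\mathcal W$. Choose such an index in every segment except the last, and apply Lemma 10 to the principal submatrix on these indices. It follows that there are at most $\Pi+1$ segments.

**Step 4: chains.** For $a\in\mathcal W$ define
$$\mathcal S(a)=\{i\in\mathcal W:\ i\ge a,\ \ |M_{si}|\le6r\text{ for all }a\le s\le i\}.$$
Lemma 10 gives $|\mathcal S(a)|\le\Pi$.

Fix a segment beginning at $a_1$ and a time $t>a_1$ in it. Let $\alpha$ be the multipliers at time $t$. Given $a_l<t$, put $A_l=A_t(a_l)$, which is positive because $\alpha_{t-1}>0$. By (16), Lemma 9 applies to the rows and columns in $[a_l,t)$, with column probabilities $\alpha_i/A_l$. Let $i_l$ be the last of the columns it provides, and set $a_{l+1}=i_l+1$. Then
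$$i_l\in\mathcal S(a_l),\qquad A_{l+1}\le A_l/2.\tag{17}$$
The process ends with $a_{h+1}=t$ and $A_{h+1}=0$, for some $h$. By the definition of a segment, $A_1<V$.

**Step 5: chains are short.** Let $n=100r$. Take any $n$ consecutive indices from $[h]$, and relabel them $1,\dots,n$ for the moment. We claim that some $j\in[n]$ satisfies
$$\Lambda^{-2n}<A_j/V<(A_1/V)^2.\tag{18}$$

Define $\omega_1=1$ and $\omega_{j+1}/\omega_j=\max(A_{j+1}/A_j,\,1/\Lambda)$. These ratios are at most $1/2$. Moreover $\omega_j\ge A_j/A_1$ and $\omega_j\ge\Lambda^{-n}$. Hence (18) holds for any $j$ with $\omega_j<\sqrt{A_j/V}$. Assume for a contradiction that
$$\omega_j\ge\sqrt{A_j/V}\qquad\text{for all }j\in[n].\tag{19}$$

Choose $s_j\in[a_j,a_{j+1})$ independently, with probabilities proportional to $\alpha$. By (17), $\Pr(s_j=i)\le2\alpha_i/A_j$. Conditioning on $s_j$ and using (16), we get
$$\mathbb E\sum_{l\ne j}\frac{A_l}{A_j}|M_{s_js_l}|\le\frac2{A_j}\cdot2A_j=4 .$$
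Now consider the $n\times n$ matrices
$$X_{jl}=\frac{\omega_l}{\omega_j}M_{s_js_l},\qquad Y_{jl}=\frac{\omega_l}{\omega_j}M^{(t)}_{s_js_l}.$$
For $l<j$ we have $\omega_l/\omega_j\le A_l/A_j$. For $l>j$, either $\omega_l/\omega_j=A_l/A_j$ or $\omega_l/\omega_j\le2^{1-(l-j)}/\Lambda$. By (14), entries of the last kind contribute at most $2$ to the absolute sum of row $j$ of $X$, and the diagonal contributes at most $1$. Each row of $X$ thus has expected absolute sum at most $7$.

By (16) and (19), the absolute sum of row $j$ of $X-Y$ is at most $(2/\omega_j)\sqrt{A_j/V}\le2$. We can therefore fix the $s_j$ so that $\sum_{j,l}|Y_{jl}|\le9n$.

At least $n/2$ rows of $Y$ then have absolute sum at most $18$. The principal submatrix on these rows has rank at most $r$, and its eigenvalues have modulus at most $18$. Its trace is therefore at most $18r$. But its diagonal entries are at least $3/8$, by (14) and (15). This gives $3n/16\le18r$, that is, $n\le96r$. The contradiction proves (18).

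Return to the original labels, and divide $2,\dots,h$ into $B=\lfloor(h-1)/n\rfloor$ consecutive blocks of length $n$ and a remainder. Since $A_2/V\le1/2$, repeated use of (18) shows that the $\beta$-th block contains a $j$ with
$$\Lambda^{-2n}<A_j/V<2^{-2^\beta}.$$
Hence $2^B\le2n\log_2\Lambda$, and
$$h\le n(B+1)\le h^*:=n\log_2(4n\log_2\Lambda).$$

**Step 6: counting.** The chain $i_1,\dots,i_h$ determines $t=i_h+1$. The sets $\mathcal S(a)$ do not depend on $t$, so by (17) each entry of a chain has at most $\Pi$ possible values given its predecessors. A segment therefore contains at most $2\Pi^{h^*}$ times, and
$$T=O\big((\kappa+\log\Lambda)\,\Pi^{h^*+1}\big).$$
For fixed $k$, both $\log\Pi$ and $h^*$ are $O(\log\log\Lambda)$. ∎

When $\lambda=G=H=1$ we have $\kappa=1/\epsilon$ and $\log\Lambda=\Theta(L)$. Theorems 7 and 8 thus complete the proof of Theorem 1.

### 4.3 Features of Large Scale

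Theorem 8 also improves the known rate for BMRM when every parameter is regularized.

**Corollary 11.** *Run BMRM from the origin on $\frac\lambda2\|w\|^2+R(w)$. Suppose that all subgradients of $R$ have norm at most $\bar G$ and lie within distance $G$ of a fixed $k$-dimensional subspace, where $0<G\le\bar G$. Then the number of iterations is at most*
$$\Big(1+\frac{G^2}{\lambda\epsilon}\Big)\exp\Big(C'_k\Big(\log\log\Big(16+\frac{\bar G^2}{\lambda\epsilon}\Big)\Big)^2\Big),$$
*where $C'_k$ depends only on $k$.*

*Proof.* In orthonormal coordinates, write the component of $w$ in the subspace as $(\bar G/\lambda)b$. The iterates and the optimum have norm at most $\bar G/\lambda$, so the constraint $b\in\mathcal B$ changes nothing. Apply Theorem 8 with $\psi(b)=\frac{\bar G^2}{2\lambda}\|b\|^2$ and $H=\bar G^2/\lambda$. ∎

The bound of [2] in this setting is of order $\bar G^2/(\lambda\epsilon)$. In particular, when a bias is simulated by a constant feature of size $F$, the dependence on $F$ drops from $F^2$ to $F^{o(1)}$.

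## 5 Discussion and Conclusions

We have found the worst case cost of running BMRM with unregularized biases. For one bias the bounds agree up to a constant factor. For two or more they agree up to the constant in the exponent of the overhead. Determining that constant, and its growth with $k$, remains open.

The earlier dimension-free analyses of this algorithm that we know of assume strong convexity in all variables. This includes [2, 3] and the analysis of cutting planes for semi-infinite programs by Oustry and Cerulli [11]. The linear rates of Lacoste-Julien and Jaggi [9] and of Zhou, Gupta and Udell [10] depend in addition on the geometry of a polytope of subgradients. Without strong convexity, Drori and Teboulle [12] obtain $O(1/\epsilon^2)$ iterations by modifying Kelley's method.

For the unmodified method, an example of Nemirovski [6, Section XV.1] shows that adversarially resolved ties can cost a power of $1/\epsilon$ which grows with the dimension. This is why Theorem 8 fixes a rule for ties. Our lower bounds hold for every such rule.

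The overhead comes from passing the biases to the cutting plane model. If the oracle can minimize over $b$, as in the formulation of the binary SVM in [1], then $\min_bR(w,b)$ is a convex $G$-Lipschitz risk and the $O(1/\epsilon)$ rate applies to it. Theorem 1 quantifies what this stronger oracle saves for BMRM.

Our results are theoretical and asymptotic. Like the example in [1], our hard risks are maxima of affine functions, and we choose the starting point. We do not know whether the overhead in $T_1$ can occur for the binary hinge loss on bounded data.

## References

[1] A. Saha, X. Zhang and S. V. N. Vishwanathan. Lower bounds for BMRM and faster rates for training SVMs. arXiv:0909.1334, 2009.

[2] A. J. Smola, S. V. N. Vishwanathan and Q. V. Le. Bundle methods for machine learning. In *NIPS*, 2007.

[3] C. H. Teo, S. V. N. Vishwanathan, A. J. Smola and Q. V. Le. Bundle methods for regularized risk minimization. *Journal of Machine Learning Research*, 11, 2010.

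[4] X. Zhang, A. Saha and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *NIPS*, 2010.

[5] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8(4):703–712, 1960.

[6] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[7] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

[8] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[9] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. arXiv:1511.05932, 2015.

[10] S. Zhou, S. Gupta and M. Udell. Limited memory Kelley's method converges for composite convex and submodular objectives. arXiv:1807.07531, 2018.

[11] A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. arXiv:2307.14181, 2023.

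[12] Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*, 160:321–351, 2016.

## Appendix A: Matrices of Nearly Low Rank

Both proofs use the classical device of a basis of maximal determinant, also known as a barycentric spanner [8]. Let $Y$ be a matrix of rank $r'\le r$ which is entrywise within $1/8$ of $X$. Determinants of $r'$ vectors are taken in a fixed coordinate system on the row space of $Y$.

*Proof of Lemma 9.* Choose rows $s_1,\dots,s_{r'}$ of $Y$ with the largest absolute determinant. By Cramer's rule, every row of $Y$ is a combination of these with coefficients in $[-1,1]$. For every column $i$ this gives
$$\max_s|X_{si}|\le\sum_{j\le r'}|X_{s_ji}|+\frac{r+1}8 .$$
The mean of the right side is at most $2r+(r+1)/8\le3r$. Markov's inequality finishes the proof. ∎

*Proof of Lemma 10.* The entries of $Y$ are at most $2\Lambda$ in absolute value, and at most $7r$ on the bounded triangle. Any two distinct rows $s,s'$ of $Y$ differ by at least $1/4$ in column $s$ or in column $s'$. We use only these properties. After reversing the order of the indices if necessary, we may therefore assume that $|Y_{si}|\le7r$ for $s\le i$.

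Take $r'$ rows with the largest absolute determinant and divide them by $2\Lambda$. Call the resulting vectors *auxiliary*. Their entries are at most $1$ in absolute value. Let $d_j$ be the largest absolute determinant of $r'$ vectors chosen among the auxiliary vectors and the first $j$ rows. Then
$$0<d_0\le d_1\le\dots\le d_n\le(2\Lambda)^rd_0 .$$
Grouping the indices $j\in[n]$ by the value of $\lfloor\log_2(d_j/d_0)\rfloor$ divides $[n]$ into at most $1+r\log_2(2\Lambda)$ intervals.

Consider one interval, with first index $j$, and take a basis attaining $d_j$. By Cramer's rule, every row in the interval has coordinates in $[-2,2]^{r'}$ with respect to this basis. In each column $i\ge j$, the basis vectors have entries of absolute value at most $7r$. Two distinct rows of the interval differ by at least $1/4$ in such a column, so their coordinate vectors are at least $1/(28r^2)$ apart in the maximum norm. The interval therefore contains at most $(112r^2+1)^r$ indices. ∎
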